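# Short Proofs for Dual Greedy Polyhedra on Rooted Forests and a Corrected Min-Max Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ando (2000) showed that the Möbius function of a finite rooted forest sends ideals to antichains. Combining this with Edmonds' Intersection Theorem, he derived the total dual integrality of the system given by two submodular functions on the antichains of the forest, and he stated a min-max formula. We prove the first two results in full, the first by a single count and the second by rounding one vector down and another up. The only theorem we quote is linear programming duality. The min-max formula, as printed in 2000, is false already on three elements. For functions vanishing on the empty set, we prove a corrected formula and determine the rooted forests on which the printed one always holds.

## 1. Introduction

Throughout, $P=(V,\preceq)$ is a nonempty finite poset. Its *ideals* are the downward closed subsets of $V$, and its *antichains* are the sets of pairwise incomparable elements. We write $\mathcal A(P)$ for the set of antichains, $\mathrm{id}(A)$ for the smallest ideal containing $A$, and $\max(I)$ for the set of maximal elements of $I$. The maps $\mathrm{id}$ and $\max$ are mutually inverse bijections between antichains and ideals. Put

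$$A\vee B=\max(\mathrm{id}(A)\cup\mathrm{id}(B)),\qquad A\wedge B=\max(\mathrm{id}(A)\cap\mathrm{id}(B)).$$

A function $f:\mathcal A(P)\to\mathbb R$ is *submodular* when

$$f(A)+f(B)\ge f(A\vee B)+f(A\wedge B)\qquad(A,B\in\mathcal A(P)). \tag{1.1}$$

With the abbreviation $x(X)=\sum_{v\in X}x(v)$, its *dual greedy polyhedron* is

$$\mathrm Q(f)=\{x\in\mathbb R^V\mid x(A)\le f(A)\ \ (A\in\mathcal A(P))\}. \tag{1.2}$$

We say that $P$ is a *rooted forest* if no element is covered by two different elements. There is then only one way to climb from an element $v$, so

$$U(v)=\{w\in V\mid v\preceq w\}$$

is a chain. The *depth* of $v$ is $|U(v)|$. Let $V_i$ be the set of elements of depth $i$, and let $l$ be the largest depth.

Faigle and Kern [4] introduced $\mathrm Q(f)$ for rooted forests and optimized over it by a dual greedy algorithm. In [6] they proved that, for two submodular functions on a rooted forest, the system

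$$x(A)\le f_1(A),\quad x(A)\le f_2(A)\qquad(A\in\mathcal A(P)) \tag{1.3}$$

is totally dual integral. Fujishige [7] placed their polyhedra among the submodular flow polyhedra. Ando showed that the Möbius function of a rooted forest carries ideals to antichains [1, Theorem 2.4], and thereby reduced the theorem of [6] to Edmonds' Intersection Theorem [3]. He went on to state [1, Theorem 3.2] that

$$\max\{x(V)\mid x\in \mathrm Q(f_1)\cap \mathrm Q(f_2)\}=\min_{X\subseteq V}\sum_{i=1}^l\bigl(f_1(X\cap V_i)+f_2(V_i-X)\bigr). \tag{1.4}$$

Our aim is to prove these results as directly as possible. The Möbius theorem and the total dual integrality of (1.3) are obtained at full strength. **Formula (1.4) cannot be proved, because it is false**, even under the customary assumption $f_1(\emptyset)=f_2(\emptyset)=0$. Under that assumption it becomes true when depth is measured separately inside $X$ and inside $V-X$, and this is the min-max theorem we prove. The journal version [2] of [1] also announces a max-min theorem. We have seen only its abstract, so our counterexample concerns [1] alone, and we claim no priority over [2] for the corrected statement.

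The simplest earlier route known to us is that of [1]. It computes the Möbius function on principal ideals and decomposes a general ideal by a laminarity lemma. It then leaves integrality to Edmonds' theorem, whose standard proof uncrosses a dual solution into two chains, shows that their incidence matrix is totally unimodular, and applies the integrality theorem for such matrices (see [11, Chapters 41 and 46]). Here the first part is replaced by the fact that a chain meets an antichain at most once. The second is replaced by a short lemma on level sets and the identity

$$\lfloor s\rfloor+\lceil t\rceil=s+t\qquad(s,t\in\mathbb R,\ s+t\in\mathbb Z). \tag{1.5}$$

Any optimal dual solution can be rounded as it stands, and total unimodularity plays no part. Edmonds' theorem is not assumed: for the trivial order, our argument proves its total dual integrality statement.

The ingredients have precedents. That tight sets form a lattice goes back to Edmonds [3], and decomposition into level sets underlies the extension of Lovász [8]. Rounding two summands in opposite directions is an idea from discrete convex analysis. The closest statement there is that the Minkowski sum of two $\mathrm L^\natural$-convex sets contains every integer point of its convex hull (see Murota [10, Theorem 8.42], and [9] for the relation of such sums to polymatroid intersection). Our contribution to the proof is to apply this rounding directly to a dual solution, which requires none of that theory.

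Section 2 proves the Möbius theorem. Section 3 proves total dual integrality and the corrected min-max theorem. Section 4 decides on which forests (1.4) is valid.

## 2. The Möbius function of a rooted forest

Let $\chi_X\in\mathbb R^V$ denote the characteristic vector of $X\subseteq V$. The *Zeta-function* of $P$ acts on $\mathbb R^V$ by

$$(\zeta c)(v)=\sum_{w\in U(v)}c(w)\qquad(v\in V). \tag{2.1}$$

Its matrix is unitriangular with respect to any linear extension of $P$. The *Möbius function* is its inverse $\mu$. The usual recursive definition of $\mu$ is the statement that $\mu\zeta$ is the identity, written entry by entry.

**Theorem 2.1** (Ando [1, Theorem 2.4]): *In a rooted forest, every antichain $A$ and every ideal $I$ satisfy*

$$\zeta\chi_A=\chi_{\mathrm{id}(A)},\qquad \mu\chi_I=\chi_{\max(I)}. \tag{2.2}$$

(Proof) The number $(\zeta\chi_A)(v)=|A\cap U(v)|$ is at most $1$ because $U(v)$ is a chain, and it is positive exactly when $v\in\mathrm{id}(A)$. This gives the first identity. For the second, take $A=\max(I)$ and apply $\mu$. □

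For antichains $A,B$ of a rooted forest, put $I=\mathrm{id}(A)$ and $J=\mathrm{id}(B)$. Applying $\mu$ to $\chi_I+\chi_J=\chi_{I\cup J}+\chi_{I\cap J}$ gives

$$\chi_A+\chi_B=\chi_{A\vee B}+\chi_{A\wedge B}. \tag{2.3}$$

**Remark 2.2:** By (2.2), $x(\max(I))=(\mu^{\top}x)(I)$. Hence $\mu^\top$ maps $\mathrm Q(f)$ bijectively onto the ordinary submodular polyhedron defined by $z(I)\le f(\max(I))$ for all ideals $I$. This recovers the reduction of linear optimization over $\mathrm Q(f)$ given in [1, 2, 5]. □

## 3. Applications

From now on $P$ is a rooted forest.

### 3.1. Tight ideals

Fix a submodular function $f$ and a point $x\in\mathrm Q(f)$. An antichain $A$ is *tight* if $x(A)=f(A)$, and an ideal $I$ is *tight* if $\max(I)$ is.

**Lemma 3.1:** *Let $d=\sum_{A\in\mathcal A(P)}y(A)\chi_{\mathrm{id}(A)}$, where $y\ge0$ and $y(A)>0$ only for tight $A$. Then every nonempty set $L$ of the form $\{v\mid d(v)\ge t\}$ with $t>0$, or $\{v\mid d(v)>t\}$ with $t\ge0$, is a tight ideal.*

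(Proof) For tight antichains $A$ and $B$, (2.3) and (1.1) give

$$f(A)+f(B)=x(A\vee B)+x(A\wedge B)\le f(A\vee B)+f(A\wedge B)\le f(A)+f(B).$$

Equality holds throughout, so unions and intersections of tight ideals are tight.

Let $v\in L$. Since $d(v)>0$, at least one ideal $\mathrm{id}(A)$ with $y(A)>0$ contains $v$. The intersection $K_v$ of all such ideals is tight. Each $w\in K_v$ has $d(w)\ge d(v)$, because every term contributing to $d(v)$ also contributes to $d(w)$. Thus $v\in K_v\subseteq L$, and $L=\bigcup_{v\in L}K_v$ is a tight ideal. □

### 3.2. Intersection

Given submodular functions $f_1,f_2$ and a vector $c\in\mathbb R^V$, consider the linear program

$$(\mathrm P)\quad\max\{\langle c,x\rangle\mid x\in\mathrm Q(f_1)\cap\mathrm Q(f_2)\}$$

and its dual

$$(\mathrm D)\ \left|\begin{array}{ll}\min&\sum_A\bigl(f_1(A)y_1(A)+f_2(A)y_2(A)\bigr)\\[2pt] \text{s.t.}&\sum_A\bigl(y_1(A)+y_2(A)\bigr)\chi_A=c,\qquad y_1,y_2\ge0,\end{array}\right.$$

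where $A$ runs over $\mathcal A(P)$. We use linear programming duality in the following form (see [11, Chapter 5]). If (P) is feasible and bounded, it has an optimal solution $x$, and (D) has an optimal solution $(y_1,y_2)$ of the same value. For any such pair, $y_j(A)>0$ implies $x(A)=f_j(A)$.

**Theorem 3.2** (Faigle and Kern [6]; [1, Theorem 3.1]): *For submodular functions $f_1,f_2$ on the antichains of a rooted forest, the system (1.3) is totally dual integral. That is, (D) has an integral optimal solution whenever $c$ is integral and (P) has an optimal solution.*

(Proof) Take optimal solutions $x$ and $(y_1,y_2)$, and put $d_j=\sum_Ay_j(A)\chi_{\mathrm{id}(A)}$ for $j=1,2$. Applying $\zeta$ to the equation in (D) gives $d_1+d_2=\zeta c$, an integral vector. For $k=1,2,\dots$ define

$$I_k=\{v\mid d_1(v)\ge k\},\qquad J_k=\{v\mid d_2(v)>k-1\}, \tag{3.1}$$

and put $A_k=\max(I_k)$ and $B_k=\max(J_k)$. Let $I_1,\dots,I_p$ and $J_1,\dots,J_q$ be the nonempty sets in (3.1). By Lemma 3.1 they are tight ideals for $f_1$ and for $f_2$, respectively. By (1.5), applied coordinatewise,

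$$\sum_{k=1}^p\chi_{I_k}+\sum_{k=1}^q\chi_{J_k}=\lfloor d_1\rfloor+\lceil d_2\rceil=\zeta c.$$

Applying $\mu$, we get

$$\sum_{k=1}^p\chi_{A_k}+\sum_{k=1}^q\chi_{B_k}=c. \tag{3.2}$$

Taking the inner product with $x$ and using tightness, we get

$$\sum_{k=1}^pf_1(A_k)+\sum_{k=1}^qf_2(B_k)=\langle c,x\rangle. \tag{3.3}$$

The multiplicities of the antichains in the lists $A_1,\dots,A_p$ and $B_1,\dots,B_q$ therefore form an integral solution of (D), feasible by (3.2) and optimal by (3.3). □

For $X\subseteq V$, define the *$k$th level of $X$* by

$$L_k(X)=\{v\in X\mid |X\cap U(v)|=k\}. \tag{3.4}$$

If $v\prec w$ both lie in $X$, then $X\cap U(w)$ is a proper subset of $X\cap U(v)$. So $L_1(X),\dots,L_l(X)$ are antichains, possibly empty, which partition $X$.

**Theorem 3.3:** *Let $f_1,f_2$ be submodular functions on the antichains of a rooted forest, with $f_1(\emptyset)=f_2(\emptyset)=0$. Then*

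$$\max\{x(V)\mid x\in\mathrm Q(f_1)\cap\mathrm Q(f_2)\}=\min_{X\subseteq V}\sum_{k=1}^l\bigl(f_1(L_k(X))+f_2(L_k(V-X))\bigr). \tag{3.5}$$

(Proof) A sufficiently negative constant vector is feasible. Adding the $f_1$-inequalities for the levels of $X$ to the $f_2$-inequalities for the levels of $V-X$ shows that $\max\le\min$. In particular, (P) has an optimal solution for $c=\chi_V$.

Carry out the preceding proof for this $c$. By (3.2), the sets $A_k$ and $B_k$ together partition $V$. Let $X=\bigcup_kA_k$. By Theorem 2.1,

$$|X\cap U(v)|=(\zeta\chi_X)(v)=\sum_i\chi_{I_i}(v)\qquad(v\in V). \tag{3.6}$$

An element $v\in A_k$ lies in $I_1\supseteq\dots\supseteq I_k$. It does not lie in $I_{k+1}\subseteq I_k$, since it would be maximal there as well, whereas $A_k\cap A_{k+1}=\emptyset$. So (3.6) equals $k$, that is, $A_k\subseteq L_k(X)$. Both families partition $X$, hence $A_k=L_k(X)$ for all $k$. In the same way $B_k=L_k(V-X)$. Now (3.3) shows that this $X$ gives equality in (3.5). □

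**Remark 3.4:** The normalization at $\emptyset$, which is not written out in [1], cannot be dropped. If $V=\{v\}$, $f_j(\emptyset)=1$ and $f_j(\{v\})=0$ for $j=1,2$, then the maximum is $0$, while the minimum in both (1.4) and (3.5) is $1$. □

## 4. The formula with fixed levels

Formula (1.4) uses the sets $X\cap V_i$ in place of the levels of $X$. These also partition $X$ into antichains, so the inequality $\max\le\min$ in (1.4) is valid. Equality is guaranteed only on very special forests.

**Theorem 4.1:** *For a rooted forest $P$, the following are equivalent.*

(i) *Formula (1.4) holds for all submodular $f_1,f_2$ with $f_1(\emptyset)=f_2(\emptyset)=0$.*

(ii) *$|V_i|=1$ for every $i<l$.*

(Proof) ((ii) ⇒ (i):) For $v\in V_i$ we have $U(v)=\{v\}\cup V_1\cup\dots\cup V_{i-1}$. Hence, for any $X\subseteq V$, the nonempty sets $X\cap V_i$ are exactly the nonempty levels of $X$. The same is true of $V-X$, so (1.4) coincides with (3.5).

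((i) ⇒ (ii):) Suppose that $|V_i|\ge2$ for some $i<l$. Choose $a\in V_{i+1}$, and choose $b\in V_i$ different from the cover of $a$. Then $S=\{a,b\}$ is an antichain whose elements have different depths. Define

$$f_1(A)=\min\{1,|A|\}+|A-S|,\qquad f_2(A)=|A\cap S|. \tag{4.1}$$

By (2.3), the terms $|A-S|$ and $|A\cap S|$ satisfy (1.1) with equality. The term $\min\{1,|A|\}$ also satisfies (1.1): the left side is $2$ if $A$ and $B$ are nonempty, and otherwise $\{A\vee B,A\wedge B\}=\{A,B\}$. So $f_1$ and $f_2$ are submodular, and they vanish on $\emptyset$.

Every $x\in\mathrm Q(f_1)\cap\mathrm Q(f_2)$ satisfies

$$x(V)\le f_1(S)+\sum_{v\notin S}f_2(\{v\})=1,$$

and the feasible vector $\chi_{\{a\}}$ attains this bound. On the other hand, the sum in (1.4) equals

$$|\{i\mid X\cap V_i\ne\emptyset\}|+|X-S|+|S-X|.$$

This is $2$ for $X=\emptyset$ and for $X=S$. For any other $X$, the first term is at least $1$, and so is the sum of the other two. Thus the two sides of (1.4) are $1$ and $2$. □

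**Remark 4.2:** The smallest instance has $V=\{a,b,r\}$, with $a\prec r$ as its only strict relation. Here $V_1=\{b,r\}$ and $V_2=\{a\}$, and (4.1) reads as follows.

| $A$ | $\emptyset$ | $\{a\}$ | $\{b\}$ | $\{r\}$ | $\{a,b\}$ | $\{b,r\}$ |
|---|---|---|---|---|---|---|
| $f_1(A)$ | 0 | 1 | 1 | 2 | 1 | 2 |
| $f_2(A)$ | 0 | 1 | 1 | 0 | 2 | 1 |

The example also locates the error in [1]. Just after equation (3.18) there, two ideals are inferred to be disjoint because they share no element of $V_1$. In the example, $y_1(\{a,b\})=y_2(\{r\})=1$, with all other entries zero, is an optimal dual solution. Its ideals $\{a,b\}$ and $\{a,r\}$ share no element of $V_1$, yet both contain $a$. □
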